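# Optimal default liquidation in linear time, with payment guarantees and a limit on defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss in a distressed banking network depends on how each bank divides its payments. Ye, Xue, Gao and Cao (2018) asked for the division that maximizes total payments in an Eisenberg–Noe model where each bank's interbank share is fixed but may be directed to any other banks. They gave a randomized iteration that converges to the optimal value with probability one, without a rate. We solve their problem for $n$ banks exactly and deterministically in $O(n)$ arithmetic operations, which is the optimal order. No positivity or regularity assumption is needed. The solution extends to self-financing guarantees on individual payments, at an extra cost linear in their number. In the same model, given $k$, we use $O(n^2)$ operations either to establish that every scheme has more than $k$ defaults, or to find a scheme with at most $k+1$ defaults that pays at least as much as every scheme with at most $k$. Unless P = NP, no polynomial-time algorithm can avoid the extra default.

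*Keywords:* Financial network; Risk contagion; Liquidation scheme; Continuous knapsack; Linear-time algorithm

## 1. Introduction

Two lines of work motivate this paper. The first is the theory of clearing begun by Eisenberg and Noe (2001), in which a bank that cannot meet its debts pays its creditors pro rata and so passes losses on. The second is the proposal of Ye, Xue, Gao and Cao (2018) that a central bank replace the pro rata rule by a *liquidation scheme* that maximizes total payments. We determine the optimal scheme and the cost of computing it.

Ye et al. treat this as a nonconvex bilevel problem and apply methods from Markov decision processes. They assume that every bank pays a positive amount under every scheme. Under this assumption they show that a local maximum is global if it does not lie on a boundary between default regions (their Lemma 2). Their main convergence result is that a randomized policy iteration approaches the optimal value with probability one (their Lemma 5). It gives no bound on the number of iterations.

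Other authors relax the pro rata rule while keeping each payment below the corresponding claim. Optimal payments are then given by a maximum circulation (Bertschinger, Hoefer, & Schmand, 2019) or a linear program (Calafiore, Fracastoro, & Proskurnikov, 2021). The feasible set of Ye et al. is different, but the idea of using payments as variables also applies to it, and gives a linear program with order $n^2$ variables. We regard that program as the benchmark to beat.

Related interventions include cash injection (Li, Lin, Peleato-Inarrea, & Pollak, 2014) and portfolio compression, for which minimizing defaults is NP-hard (Csáji, Mateiu, Popa, & Schlotter, 2026). Knapsack problems arise in other rescue models (Jackson & Pernoud, 2020; Donaldson, Piacentino, & Yu, 2026). We know of no earlier linear-time solution, or additive guarantee on defaults, for the problem of Ye et al.

In this paper, we prove the following for their model.

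- At most two greedy computations give an exact optimum, in $O(n)$ operations (Theorem 1). Apart from at most one bank, which acts as a hub, banks are rescued in decreasing order of their interbank share. The same scheme maximizes the total paid to outside creditors.
- Any attainable limit on the number of defaults can be met up to one extra default, with no loss against the best scheme that respects the limit (Theorem 2). Removing the extra default is NP-hard (Theorem 3).
- When all exogenous assets are positive, every local maximum is global, including on boundaries (Proposition 1). Without positivity this can fail even away from boundaries.

Theorems 1 and 2 also allow self-financing lower bounds on individual payments. For example, every creditor can be promised a given fraction of its pro rata receipts.

Section 2 states the problem. Section 3 describes the attainable payments, gives the algorithms and proves their properties. Section 4 contains examples, and Section 5 concludes.

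## 2. Problem formulation

### 2.1. A brief review

There are $n\ge2$ banks, and vectors are rows. Bank $i$ has exogenous assets $\alpha_i\ge0$. It owes $L_{ij}\ge0$ to bank $j\ne i$ and $b_i\ge0$ to outside creditors. Its total liability is $l_i=b_i+\sum_{j\ne i}L_{ij}>0$. Its *interbank share* is
$$c_i=1-b_i/l_i\in[0,1],$$
which Glasserman and Young (2015) call financial connectivity. The liquidation schemes of Ye et al. form the set
$$\mathcal P=\Big\{P\ge0:\ p_{ii}=0,\ \sum_jp_{ij}=c_i\ \text{ for all } i\Big\}.$$
The pro rata scheme is $R=(L_{ij}/l_i)$. A scheme in $\mathcal P$ may pay another bank more than it is owed, even if it is owed nothing. We keep this feature of the model, and our algorithms rely on it.

The clearing vector $x(P)$ is the greatest solution of $x=\min[l,\alpha+xP]$. Bank $i$ *defaults* if $x_i(P)<l_i$. Iterating the monotone continuous map on the right-hand side shows that
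$$0\le z\le\min[l,\alpha+zP]\quad\Longrightarrow\quad z\le x(P).\tag{1}$$
Write $|z|=\sum_iz_i$ and $\eta(P)=|x(P)|$. By (1), $\eta(P)$ is the value of the inner linear program of Ye et al. Their problem is to maximize $\eta$ over $\mathcal P$.

### 2.2. Our model

Local information need not lead to the optimum.

**Example 1.** Let $l=(1,1.5,1.5,10,10)$, $\alpha=(2,0,0,0,0)$ and $c=(1,0.5,0.5,0.9,0.9)$. The scheme with $p_{12}=1$, $p_{23}=p_{32}=0.5$ and $p_{41}=p_{51}=0.9$ has $x=(1,4/3,2/3,0,0)$ and $\eta=3$. No bank's total assets equal its liability, so this is not a boundary point.

Under every nearby scheme, each of banks $2,\dots,5$ sends at most half of its payment to that group. The group's total payment $X$ then satisfies $X\le1+X/2$, so $\eta\le3$. The scheme is therefore a local maximum. We shall see that the global maximum is $11$. □

We solve a more general problem, which lets the central bank limit the departure from pro rata. Let $G\ge0$ be a matrix with zero diagonal and $\nu$ nonzero entries, where $G_{ij}$ is a payment from $i$ to $j$ that must be honored. Put
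$$\mathcal P_G=\{P\in\mathcal P:\ x_i(P)p_{ij}\ge G_{ij}\ \text{ for all } i,j\},$$
$$a_j=\min\Big[l_j,\ \alpha_j+\sum_iG_{ij}\Big],\qquad u_j=l_j-a_j,\qquad e_i=c_ia_i-\sum_jG_{ij}.$$
We assume throughout that $G$ is *self-financing*, meaning that $e\ge0$. The choice $G=0$ is self-financing and gives the original problem.

Another choice is $G_{ij}=\kappa\,x_i(R)r_{ij}$ with $0\le\kappa\le1$. Here $a=\min[l,\alpha+\kappa x(R)R]\ge\kappa x(R)$, so $e\ge0$. Since $x(P)\ge a$ on $\mathcal P_G$, every inside or outside creditor then receives at least $\kappa$ times its pro rata payment on each claim.

Our problem is
$$\max\ \eta(P)\quad\text{s.t.}\quad P\in\mathcal P_G,\tag{2}$$
with or without a limit on the number of defaults. The input consists of $\alpha$, $l$, $b$ and the nonzero entries of $G$. An *operation* is an arithmetic operation or a comparison.

## 3. Optimal liquidation scheme

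### 3.1. Attainable payments

We first decide when given supplies can meet given demands with no bank paying itself. The criterion is essentially the makespan formula for the two-machine open shop (Gonzalez & Sahni, 1976). We include a direct proof.

**Lemma 1.** *Let $s,d\ge0$ and $S=|s|$. A matrix $f\ge0$ with zero diagonal, row sums $s_i$ and column sums at least $d_j$ exists if and only if*
$$|d|\le S\quad\text{and}\quad d_j+s_j\le S\ \text{ for all } j.$$
*In that case, one with at most $n+\#\{i:s_i>0\}$ nonzero entries can be found in $O(n)$ operations.*

**Proof.** The conditions are necessary because the entries sum to $S$ and column $j$ receives nothing from row $j$.

For sufficiency, take $f=0$ if $S=0$. Otherwise raise the $d_j$ one at a time to numbers $r_j\le S-s_j$ with $|r|=S$. This is possible because $\sum_j(S-s_j)=(n-1)S\ge S$. Let $\sigma_i$ and $\rho_i$ be the partial sums of $s$ and $r$, with $\sigma_0=\rho_0=0$. For all $i,j$,
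$$(\sigma_i-\rho_{i-1})+(\rho_j-\sigma_{j-1})\le S.$$
For $i=j$ this says $s_j+r_j\le S$. For $i<j$ it follows from $\sigma_i\le\sigma_{j-1}$, and for $i>j$ from $\rho_j\le\rho_{i-1}$. Hence $\phi=\max_i(\sigma_i-\rho_{i-1})$ satisfies
$$\sigma_j\le\phi+\rho_{j-1}\le\phi+\rho_j\le\sigma_{j-1}+S\quad\text{for all } j.\tag{3}$$

Partition a circle of length $S$ in two ways, into arcs $I_i=[\sigma_{i-1},\sigma_i)$ and into arcs $J_j=[\phi+\rho_{j-1},\phi+\rho_j)$. Let $f_{ij}$ be the length of $I_i\cap J_j$. The row sums are $s_i$, the column sums are $r_j$, and $f_{jj}=0$ by (3). The endpoints cut the circle into at most $n+\#\{i:s_i>0\}$ pieces, which are found by merging two sorted lists. □

We now write payments as $x=a+d$ and define
$$B=|e|,\qquad C(d)=\sum_ic_id_i,\qquad W(d)=\sum_i(1-c_i)d_i,$$
$$s_i(d)=e_i+c_id_i,\qquad S(d)=\sum_is_i(d)=B+C(d).$$
Thus $s_i(d)$ is the part of bank $i$'s interbank payment that is not committed by $G$. Since $|d|=C(d)+W(d)$, the condition $|d|\le S(d)$ is equivalent to $W(d)\le B$. Let
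$$\Omega=\{d:\ 0\le d\le u,\ W(d)\le B\},$$
and let $\Lambda$ be the set of $d\in\Omega$ that satisfy, for every $j$,
$$d_j+s_j(d)\le S(d).\tag{H$_j$}$$
Note that $0\in\Lambda$.

**Lemma 2.** *(i) If $P\in\mathcal P_G$, then $x(P)-a\in\Lambda$.*

*(ii) Given $d\in\Lambda$, one can construct in $O(n+\nu)$ operations a scheme $P\in\mathcal P_G$ with $x(P)\ge a+d$ and at most $2n+\nu$ nonzero entries.*

**Proof.** (i) Put $x=x(P)$, $d=x-a$ and $f_{ij}=x_ip_{ij}-G_{ij}\ge0$. Then
$$x_j=\min\Big[l_j,\ \alpha_j+\sum_iG_{ij}+\sum_if_{ij}\Big].$$
It follows that $0\le d\le u$ and $d_j\le\sum_if_{ij}$. Row $i$ of $f$ sums to $c_ix_i-\sum_jG_{ij}=s_i(d)$. Lemma 1 gives $d\in\Lambda$.

(ii) Take $f$ from Lemma 1 with $s=s(d)$, and put $z=a+d$ and $y=G+f$. Row $i$ of $y$ sums to $c_iz_i$. If $z_i>0$, set $p_{ij}=y_{ij}/z_i$. If $z_i=0$, then row $i$ of $y$ vanishes and $s_i=0$, and we put $c_i$ in any one off-diagonal position of row $i$.

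This gives $P\in\mathcal P$ with at most $2n+\nu$ nonzero entries and $z_ip_{ij}=y_{ij}$. Moreover,
$$\alpha_j+(zP)_j\ge\alpha_j+\sum_iG_{ij}+d_j\ge z_j.$$
By (1), $x(P)\ge z$. Hence $x_i(P)p_{ij}\ge y_{ij}\ge G_{ij}$. □

The next lemma shows that only one of the $n$ constraints (H$_j$) has to be imposed.

**Lemma 3.** *(i) If $d\in\Omega$ and $d_h+s_h(d)\ge S(d)$, then (H$_j$) holds for every $j\ne h$.*

*(ii) Let $K\subseteq\Omega$ be convex. Suppose that $d^0$ maximizes a linear function $F$ over $K$ and violates (H$_h$). Let $K_h$ be the set of points of $K$ at which (H$_h$) is an equality. Then $K_h\subseteq\Lambda$, and for every $d\in K\cap\Lambda$ there is $d'\in K_h$ with $F(d')\ge F(d)$.*

**Proof.** (i) For $j\ne h$,
$$d_j+s_j\le(|d|-d_h)+(S-s_h)\le2S-(d_h+s_h)\le S.$$

(ii) The inclusion follows from (i). The segment from $d$ to $d^0$ lies in $K$ and contains a point $d'$ at which (H$_h$) is an equality. Since $F(d^0)\ge F(d)$, we have $F(d')\ge F(d)$. □

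### 3.2. Directional derivatives

Before turning to the algorithms, we settle the boundary case left open in Lemma 2 of Ye et al. For $n\ge3$, their positivity assumption is equivalent to $\alpha_j>0$ for all $j$, because some scheme pays nothing to bank $j$.

Feinstein et al. (2018) study derivatives of the clearing vector with respect to $P$. We need only a lower bound. It adapts the gradient domination argument for Markov decision processes (see Agarwal, Kakade, Lee, & Mahajan, 2021).

**Proposition 1.** *Suppose that $\alpha_j>0$ for all $j$. Let $P,P^*\in\mathcal P$ have clearing vectors $x,x^*$, and set $q_{ij}=(x_i^*/x_i)(p^*_{ij}-p_{ij})$. Then $P+\delta Q\in\mathcal P$ for small $\delta>0$, and*
$$\liminf_{\delta\downarrow0}\frac{\eta(P+\delta Q)-\eta(P)}{\delta}\ \ge\ \eta(P^*)-\eta(P).$$
*In particular, every local maximum of $\eta$ on $\mathcal P$ is global, whether or not it is a boundary point.*

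**Proof.** All $x_i$ are positive. For small $\delta$, each row of $P+\delta Q$ is a convex combination of the corresponding rows of $P$ and $P^*$.

Let $z=(1-\delta)x+\delta x^*$ and $\mu=\|(x^*-x)Q\|_\infty$. Since $xQ=x^*P^*-x^*P$,
$$\alpha+z(P+\delta Q)=(1-\delta)(\alpha+xP)+\delta(\alpha+x^*P^*)+\delta^2(x^*-x)Q\ \ge\ z-\mu\delta^2\mathbf 1.$$
Put $\varepsilon=\mu\delta^2/\min_j\alpha_j$, which is at most one for small $\delta$. Then
$$\alpha+(1-\varepsilon)z(P+\delta Q)\ \ge\ \varepsilon\alpha+(1-\varepsilon)(z-\mu\delta^2\mathbf 1)\ \ge\ (1-\varepsilon)z.$$
By (1), $\eta(P+\delta Q)\ge(1-\varepsilon)|z|=\eta(P)+\delta[\eta(P^*)-\eta(P)]-O(\delta^2)$. □

The proof also applies when each row of $P$ is confined to a convex set, for instance when only existing creditors may be paid. Example 1 shows that positivity cannot be dropped. The algorithms below do not need it.

### 3.3. The optimization algorithms

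Order the banks by nonincreasing $c_i$, breaking ties by index. Suppose we are given a budget $\beta\ge0$ and weights $\omega_i\ge0$ that are nondecreasing in this order. The *greedy vector* gives each bank in turn the largest $d_i\in[0,u_i]$ that keeps $\sum_i\omega_id_i\le\beta$. It equals $u_i$ before some position and zero after that position.

We use the rule of Dantzig (1957). If $v\ge0$ and $v_i/\omega_i$ is nonincreasing along the banks of positive weight, then the greedy vector maximizes $\sum_iv_id_i$ subject to $0\le d\le u$ and $\sum_i\omega_id_i\le\beta$.

**Algorithm 1.**

1. Compute the greedy vector $d^0$ for the weights $1-c_i$ and the budget $B$.
2. If $d^0\in\Lambda$, set $d^*=d^0$ and go to Step 4. Otherwise let $h$ be the unique bank at which (H$_h$) fails.
3. Compute the greedy vector $(d_i^*)_{i\ne h}$ for the weights $1-c_hc_i$ and the budget $e_h+c_h(B-e_h)$. Set
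$$d_h^*=B-e_h+\sum_{i\ne h}c_id_i^*.$$
4. Return the scheme $P^*$ given by Lemma 2(ii) for $d^*$. □

In Step 3, all uncommitted interbank payments of the other banks go to the hub $h$, which redistributes them.

Now let an integer $k\ge0$ be given as a limit on defaults. Put $I=\{i:u_i>0\}$ and $m=\#I-k$. Banks outside $I$ default under no scheme in $\mathcal P_G$. For $j\in I$, let
$$t_j=e_j+(1+c_j)u_j,$$
which is the left-hand side of (H$_j$) at $d_j=u_j$. Bank $j$ can thus avoid default only if $S(d)\ge t_j$. For $\tau\ge0$, let $E_\tau=\{j\in I:t_j\le\tau\}$ and consider the linear program
$$\max\ |d|\quad\text{s.t.}\quad d\in\Lambda,\qquad S(d)\ge\tau,\qquad\sum_{j\in E_\tau}d_j/u_j\ge m.\tag{4}$$

**Algorithm 2.**

1. Solve (4) for each $\tau\in\{0\}\cup\{t_j:j\in I\}$. If all these programs are infeasible, report that the limit cannot be met. Otherwise keep a pair $(\tau,d)$ with the largest optimal value.
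2. While three indices $j\in E_\tau$ have $0<d_j<u_j$, choose $v\ne0$ supported on them with $W(v)=0$ and $\sum_{j\in E_\tau}v_j/u_j=0$. Choose its sign so that $C(v)\ge0$. Move $d$ along $v$ until one of the three coordinates reaches a bound.
3. Return the scheme given by Lemma 2(ii) for $d$. □

Reducing to two fractional coordinates is a standard device for knapsack problems with a cardinality constraint (Caprara, Kellerer, Pferschy, & Pisinger, 2000). The threshold $\tau$ is what allows us to do it without violating any (H$_j$).

### 3.4. Some implementation issues

A greedy vector can be found without sorting (Balas & Zemel, 1980). Select the median of the undecided banks, and compare the cost of filling the first half with the remaining budget. Either the first half is filled or the second half receives zero. Repeating this takes $O(n)$ operations in total.

For (4), we use the fact that a linear program with $n$ bounded variables and a fixed number of further constraints can be solved in $O(n)$ operations (Zemel, 1984; see also Megiddo & Tamir, 1993). First solve (4) with $\Omega$ in place of $\Lambda$, which leaves three such constraints. If the optimum violates some (H$_h$), solve again with (H$_h$) added as an equality. By Lemma 3(ii), this either solves (4) or shows that it is infeasible.

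Each move in Step 2 of Algorithm 2 takes $O(1)$ operations and fixes at least one more coordinate at a bound. There are thus at most $n$ moves. On rational data, a move multiplies a common denominator of $d$ by an integer of polynomial length, so the algorithm also has a polynomial-time implementation in the bit model.

### 3.5. Properties of the algorithms

**Theorem 1.** *Let $G$ be self-financing with $\nu$ nonzero entries. In $O(n+\nu)$ operations, Algorithm 1 returns an optimal solution $P^*$ of (2) with at most $2n+\nu$ nonzero entries, and $x(P^*)=a+d^*$. Moreover:*

*(i) $P^*$ maximizes over $\mathcal P_G$ both the interbank total $\sum_ic_ix_i$ and the outside total $\sum_i(1-c_i)x_i$.*

*(ii) Apart from at most one bank, the banks before some position in the order pay $l_i$, and those after it pay $a_i$.*

*In particular, taking $G=0$ solves the problem of Ye et al. in $O(n)$ operations.*

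**Proof.** We show that $d^*$ lies in $\Lambda$ and maximizes both $C$ and $W$ there.

The ratio $c/(1-c)$ is increasing in $c$. By Dantzig's rule, $d^0$ therefore maximizes both $C$ and $W$ over $\Omega$. This proves the claim if $d^0\in\Lambda$.

Otherwise $d^0$ violates (H$_h$), and $h$ is unique by Lemma 3(i). Define
$$T(d)=B-e_h+\sum_{i\ne h}c_id_i.$$
Constraint (H$_h$) reads $d_h\le T(d)$. On the hyperplane $d_h=T(d)$,
$$W(d)=(1-c_h)(B-e_h)+\sum_{i\ne h}(1-c_hc_i)d_i,$$
$$C(d)=c_h(B-e_h)+(1+c_h)\sum_{i\ne h}c_id_i.$$
So on this hyperplane, $W(d)\le B$ is exactly the budget constraint of Step 3. The ratio $c/(1-c_hc)$ is also increasing in $c$. Hence $d^*$ maximizes both $C$ and $W$ over
$$\Gamma=\{d:\ d_h=T(d),\ W(d)\le B,\ 0\le d_i\le u_i\text{ for } i\ne h\}.$$

It remains to check the bounds on $d^*_h$. Clearly $d_h^*\ge0$. Suppose that $d_h^*\ge d_h^0$. Then
$$T(d^*)=d_h^*\ge d_h^0>T(d^0).$$
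Let $\hat d$ be $d^*$ with coordinate $h$ lowered to $d_h^0$. Then $0\le\hat d\le u$ and $W(\hat d)\le W(d^*)\le B$, so $\hat d\in\Omega$. But $C(\hat d)-C(d^0)=T(d^*)-T(d^0)>0$, which contradicts the optimality of $d^0$. Therefore $d_h^*<d_h^0\le u_h$.

Thus $d^*\in\Omega$, with equality in (H$_h$). Apply Lemma 3(ii) with $K=\Omega$, once with $F=C$ and once with $F=W$. Since $d^*\in K_h\subseteq\Gamma$, the point $d^*$ lies in $\Lambda$ and maximizes both functions there.

By Lemma 2(i), every $P\in\mathcal P_G$ now satisfies
$$C(x(P)-a)\le C(d^*),\qquad W(x(P)-a)\le W(d^*).$$
Adding these gives $\eta(P)\le|a|+|d^*|$. Lemma 2(ii) gives $x(P^*)\ge a+d^*$, so equality holds. This proves optimality and (i). Statement (ii) follows from the form of a greedy vector. The operation count follows from Section 3.4 and Lemma 2(ii). □

The order $n$ cannot be improved. When $b=l$, the optimal value is $\sum_i\min[\alpha_i,l_i]$, which depends on every $\alpha_i$.

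**Theorem 2.** *Let $G$ be self-financing and let $k\ge0$ be an integer. In $O(n^2)$ operations, Algorithm 2 does one of the following.*

*(i) It reports, correctly, that every scheme in $\mathcal P_G$ has more than $k$ defaults.*

*(ii) It returns $P\in\mathcal P_G$ with at most $k+1$ defaults, such that $\eta(P)\ge\eta(P')$ for every $P'\in\mathcal P_G$ with at most $k$ defaults.*

**Proof.** Let $P'\in\mathcal P_G$ have at most $k$ defaults, and put $d'=x(P')-a\in\Lambda$. The set $U=\{j\in I:d'_j=u_j\}$ has at least $m$ elements. Let $\tau'=\max_{j\in U}t_j$, with $\tau'=0$ if $U$ is empty. Then $U\subseteq E_{\tau'}$, and the constraints (H$_j$) for $j\in U$ give $S(d')\ge\tau'$. So $d'$ is feasible for one of the programs in Step 1. This proves that a negative report is correct. It also shows that the vector kept in Step 1 satisfies $|d|\ge|d'|$.

Consider a move in Step 2. A suitable $v$ exists, because it solves two homogeneous equations in three unknowns. The move preserves $0\le d\le u$, $W(d)$ and $\sum_{j\in E_\tau}d_j/u_j$. It does not decrease $C(d)$, and hence does not decrease $S(d)$ or $|d|$.

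For $j\notin E_\tau$, the left-hand side of (H$_j$) is unchanged. For $j\in E_\tau$, it is at most $t_j\le\tau\le S(d)$. Thus $d$ remains feasible for (4).

At the end, at most two of the terms $d_j/u_j$ with $j\in E_\tau$ lie strictly between zero and one. These contribute less than two to a sum of at least $m$. Hence at least $m-1$ terms equal one. By Lemma 2(ii), the returned scheme has at most $\#I-(m-1)=k+1$ defaults, and
$$\eta(P)\ge|a|+|d|\ge|a|+|d'|=\eta(P').$$
There are at most $n+1$ programs, each costing $O(n)$ operations, and $\nu\le n^2$. □

Taking the least $k$ for which a scheme is returned minimizes the number of defaults up to an additive error of one. This error cannot be removed efficiently unless P = NP.

**Theorem 3.** *Given rational data and $k$, it is NP-hard to decide whether some $P\in\mathcal P$ has at most $k$ defaults. This holds even when the liability network is a star. Hence, unless P = NP, no polynomial-time algorithm satisfies Theorem 2 with $k$ in place of $k+1$, even for $G=0$.*

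**Proof.** We use equal-cardinality partition, which is NP-complete (Garey & Johnson, 1979, problem SP12). Given positive integers $w_1,\dots,w_{2q}$ with sum $2Z$, it asks whether some $q$ of them sum to $Z$. The reduction adapts the usual one for two-dimensional knapsack problems (see Kellerer, Pferschy, & Pisinger, 2004).

Put $M=2Z$, $h=2q+1$ and $k=q$. For $i\le2q$, set
$$\alpha_i=0,\qquad b_i=2M+w_i,\qquad L_{ih}=M+2w_i,\qquad L_{hi}=3(M+w_i)/2.$$
Let $b_h=0$ and $\alpha_h=2qM+Z$, and let all other liabilities be zero. With $G=0$ we obtain
$$c_h=1,\qquad B=e_h=2qM+Z,\qquad u_h=qM+2Z.$$
For $i\le2q$ we have $u_i=l_i$, and
$$(1-c_i)u_i=2M+w_i,\qquad c_iu_i=M+2w_i,\qquad c_i\le1/2.$$
By Lemma 2, a scheme with at most $q$ defaults exists if and only if some $d\in\Lambda$ has $d_j=u_j$ for at least $q+1$ banks. For $U\subseteq\{1,\dots,2q\}$, write $w(U)=\sum_{i\in U}w_i$.

Suppose that $\#U=q$ and $w(U)=Z$. Let $d=u$ on $U\cup\{h\}$ and $d=0$ elsewhere. Then $W(d)=B$ and (H$_h$) is an equality, so $d\in\Lambda$ by Lemma 3(i).

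Conversely, suppose that $d\in\Lambda$ has $d_j=u_j$ for at least $q+1$ banks. Let $U=\{i\le2q:d_i=u_i\}$. The inequality $W(d)\le B$ gives
$$2M\,\#U+w(U)\le2qM+Z.$$
So $\#U\le q$. It follows that $\#U=q$, $d_h=u_h$ and $w(U)\le Z$. The remaining banks satisfy
$$\sum_{i\notin U\cup\{h\}}c_id_i\le\sum_{i\notin U\cup\{h\}}(1-c_i)d_i\le Z-w(U).$$
Now (H$_h$) gives
$$qM+2Z\le\sum_{i\ne h}c_id_i\le qM+2w(U)+Z-w(U),$$
that is, $w(U)\ge Z$. Hence $w(U)=Z$. □

## 4. Examples

**Example 2.** We return to Example 1 with $G=0$, so that $B=1$. Step 1 of Algorithm 1 gives $d^0=(0,0,0,10,0)$. This violates (H$_4$), since $19>10$. Step 3 has budget $0.9$ and gives
$$d_5^*=90/19,\qquad d_4^*=100/19.$$
The optimal value is $11$, attained with $p_{14}=1$ and $p_{45}=p_{54}=0.9$.

This scheme has four defaults. Banks 4 and 5 can never be saved, because $t_4=t_5=19$ while $S(d)\le10$ on $\Omega$. Saving bank 2 or bank 3 uses $0.75$ of the budget, and the rest adds at most $2.5$ to $\eta$. Every scheme with at most three defaults therefore has $\eta\le5$. Maximizing payments and minimizing defaults are thus different goals. □

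**Example 3.** The four-bank example of Ye et al. has $L_{12}=L_{23}=L_{34}=L_{43}=2$, $L_{14}=8$, $\alpha=(5,0,0,0)$ and $b=(0,0,2,0)$. Pro rata clearing gives $x=(5,1,3,2)$ and $\eta=11$.

With $G=0$, the vector $d^0=u=(5,2,4,2)$ lies in $\Lambda$. The optimal value is $18$, and no bank defaults.

Now guarantee each creditor half of its pro rata payment. Then
$$a=(5,0.5,1.5,2),\qquad u=(5,1.5,2.5,0),\qquad e=(2.5,0,0,1).$$
The vector $d^0=u$ violates (H$_1$), since $12.5>11.25$. Step 3 gives $x=(8.75,2,4,2)$, with $\eta=16.75$ and one default.

Both optima send money to bank 1, which holds no claims. The policy set $\mathcal P$ permits such transfers, and a regulator who uses the model must be able to order them. □

## 5. Conclusion

The liquidation problem of Ye et al. is a continuous knapsack problem with $n$ side constraints, of which at most one needs to be imposed. This yields an exact solution in an optimal number of operations, where previously only asymptotic convergence had been proved. The same structure accommodates self-financing payment guarantees. It also allows an attainable limit on defaults to be met up to one bank, which is the best possible in polynomial time unless P = NP.

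Our algorithms use the freedom to redirect interbank payments. Whether comparable guarantees hold when only existing creditors may be paid is a question we leave open.
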